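# Weighted Data Selection: Head–Tail and Effective-Dimension Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many reweighted examples does a regularized learner need when the dimension is too large to serve as a budget? For regularization $\lambda$, accuracy $\varepsilon$, and feature eigenvalues bounded by $\sigma_1\ge\sigma_2\ge\cdots$, we prove that the worst-case budget at small $\varepsilon$ is
$$\Theta\Big(\sum_j\min\{1,\sigma_j/(\varepsilon\lambda)\}\Big),$$
the effective dimension at scale $\varepsilon\lambda$. The constants are absolute. The law covers kernel ridge regression, support vector machines, logistic regression and absolute loss, with the original labels and an unchanged learner. It follows from a theorem for arbitrary convex losses: any $d$ directions cost one example each, however steep the losses are along them, and $s$ further examples control all remaining directions at rate $\log(7(d+s)/s)/s$. This guarantee holds for every example individually. A concave potential on the training weights gives both the proof and an algorithm.

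## 1 Introduction

A data selector keeps a few original examples, reweights them, and passes them to a learner that it cannot modify. The exact theory of this problem measures budgets against the dimension $d$. Hanneke et al. (2025) showed that $2d$ examples recover minimum-norm least squares, and that $d+1$ suffice for strictly convex losses. Zhang (2026) and Liu and Wang (2026) determined the least-squares risk at many budgets between $d$ and $2d$. For kernel methods and wide feature maps, all these budgets can exceed the size of the dataset.

We determine what replaces the dimension when the learner is regularized. Training weights form a probability vector, the regularization parameter stays fixed, and evaluation uses the complete dataset.

We prove two laws. The head–tail law applies to arbitrary convex losses, and is optimal up to a logarithm that becomes a constant when the budget is at least twice the head dimension. The effective-dimension law applies to linear predictors, and is optimal up to absolute constants for every spectral profile.

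**Earlier results and what is added.** Write $\mathcal N(t)=\sum_j\min\{1,\sigma_j/t\}$. This lies between the usual effective dimension $\sum_j\sigma_j/(\sigma_j+t)$ and twice that number. Table 1 lists the closest earlier budgets.

| Budget | Setting | Source |
|---|---|---|
| $d+1$, with exact recovery | Strictly convex losses | Hanneke et al. (2025) |
| $O(R^2/(\varepsilon\lambda))$ | Lipschitz losses, feature norms at most $R$ | Shalev-Shwartz et al. (2009) |
| $O(\mathcal N(\lambda)/\varepsilon)$ | Ridge regression | Kacham and Woodruff (2020) |
| $\Theta(\mathcal N(\varepsilon\lambda))$ | Ridge regression and Lipschitz losses | Theorem 2 |

*Table 1. The quantity $\mathcal N(\varepsilon\lambda)$ is at most each of $d$, $R^2/(\varepsilon\lambda)$ and, for $\varepsilon\le1$, $\mathcal N(\lambda)/\varepsilon$. It can be exponentially smaller than all three.*

**An excess-loss viewpoint.** Liu and Wang emphasize that a low-risk point is useful only if the learner returns it from positive weights. We therefore optimize over the weights directly. We minimize the amount by which the retrained model beats the full-data model on the selected objective, plus a concave penalty. First-order optimality bounds the excess loss of every example, including omitted ones. Second-order optimality bounds the support.

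Without the penalty, this is the dual of minimizing the largest excess loss over a reference, an objective used by Agarwal and Zhang (2022) and Xie et al. (2023). Concave penalties are a familiar source of sparsity (Zhang, 2010). Here the slope and curvature of the penalty are balanced against the spectral tail.

**Relation to quadrature and greedy coresets.** Our insertion step is a Frank–Wolfe step (Clarkson, 2010), and our pruning step is a curved version of Carathéodory elimination. Spectral rates are known for kernel quadrature (Bach, 2017), including rules with positive weights (Hayakawa et al., 2022; Neumayer et al., 2026).

One can apply such a rule to the gradients at the full-data solution. For ridge regression, however, squared gradient error $t$ guarantees only an excess of order $(\sigma_1+\lambda)t/\lambda^2$, because the selected examples may lose curvature. The optimal scale requires $t/\lambda$. Our argument removes the condition number and needs no smoothness.

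## 2 Problem and the two budget laws

Let $\mathcal H$ be a real Hilbert space, let $\ell_1,\dots,\ell_N:\mathcal H\to\mathbb R$ be continuous and convex, and fix $\lambda>0$. For $q$ in the probability simplex $\Delta_N$, define
$$f_i(w)=\ell_i(w)+\lambda\|w\|^2,\qquad F_q=\sum_iq_if_i,\qquad \widehat w(q)=\arg\min_wF_q(w).$$
The evaluation weights are $p\in\Delta_N$. Put $F=F_p$, $w^\star=\widehat w(p)$ and $F^\star=F(w^\star)$. A *selection of $n$ examples* is a vector $q\in\Delta_N$ with $|\operatorname{supp}q|\le n$. Logarithms are natural.

**Theorem 1 (Head–tail law).** *Let $W\subseteq\mathcal H$ be a subspace of dimension $d\ge0$, and let $Q$ be the orthogonal projection onto $W^\perp$. Suppose that $\|Qg\|\le G_i$ for every subgradient $g$ of $\ell_i$, at every point. For an integer $s\ge1$, put*
$$\bar G=\sum_ip_iG_i,\qquad n=d+s,\qquad c=\frac8{\lambda s}\log\frac{7n}s .$$
*There is a selection $q$ of $n$ examples such that*
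$$f_i(\widehat w(q))\le f_i(w^\star)+c\,\bar G\,G_i\qquad\text{for every }i\in[N].\tag{1}$$
*In particular, $F(\widehat w(q))\le F^\star+c\,\bar G^2$.*

We call $W$ the head and $W^\perp$ the tail. There is no assumption on the size of the gradients in the head. Taking all $G_i=0$ and $s=1$ gives exact recovery from $d+1$ examples. Each $\ell_i$ may also be the total loss of a group or a data source.

For linear prediction with $m$ outputs, the features $x_i$ lie in an infinite-dimensional Hilbert space $\mathcal X$. Set $\mathcal H=\mathcal X^m$ and $w(x)=(\langle w_k,x\rangle)_{k\le m}$. We consider two kinds of loss.

- *Squared loss:* $\ell_i(w)=\|w(x_i)-y_i\|^2$. A predictor is $\varepsilon$-accurate if $F(w)\le(1+\varepsilon)F^\star$.
- *Lipschitz loss:* $\ell_i(w)=\phi_i(w(x_i))$, with $\phi_i$ convex and $1$-Lipschitz. A predictor is $\varepsilon$-accurate if $F(w)\le F^\star+\varepsilon$.

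Let $\sigma_1\ge\sigma_2\ge\cdots\ge0$ be summable. A dataset *has envelope $\sigma$* if, for every $j$, the $j$th eigenvalue of $\Sigma=\sum_ip_i\,x_i\otimes x_i$ is at most $\sigma_j$. For a given loss, let $n^\star$ be the least budget at which every such dataset has a selection with $\varepsilon$-accurate output. Define
$$\mathcal N_m(t)=\sum_j\min\{m,\sigma_j/t\},\qquad \mathcal N=\mathcal N_1 .$$

**Theorem 2 (Effective-dimension law).** *For Lipschitz losses and every $\varepsilon>0$, and for the squared loss and $0<\varepsilon\le1$,*
$$n^\star\le201\,\mathcal N_m(\varepsilon\lambda)+1 .$$
*If $m\varepsilon\le10^{-3}$ and $\sigma_1\ge500\varepsilon\lambda$, then also*
$$n^\star\ge\mathcal N_m(\varepsilon\lambda)/3000$$
*for the squared loss, and for the scalar hinge, logistic and absolute losses. When $m=1$, the lower bound holds even if any predictor in the span of the selected features may be returned.*

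Thus, for one output, negative weights, altered labels and Nyström fitting can reduce the worst-case budget by at most a constant factor.

### 2.1 Spectral landscape

If $\sigma_j=j^{-\alpha}$ with $\alpha>1$, the scalar budget has order $(\varepsilon\lambda)^{-1/\alpha}$. Equivalently, the best worst-case error at a large budget $n$ has order $n^{-\alpha}/\lambda$, whereas the earlier approximation bounds in Table 1 decay as $1/n$. If $\sigma_j=\exp(-j^{1/k})$, the budget has order $\log^k(1/(\varepsilon\lambda))$.

The law also describes the effect of several outputs. At $m\asymp1/\varepsilon$ we have $\mathcal N_m(\varepsilon\lambda)\asymp\mathcal N(\lambda)/\varepsilon$, which is the bound of Kacham and Woodruff for arbitrarily many outputs.

For random data, a small selection retains the usual guarantee of the full sample.

**Corollary 3.** *Draw $N$ independent examples from a distribution with $\|x\|\le R$, and use a scalar Lipschitz loss. Let $\mathcal F$ be the regularized population risk, and compute $\mathcal N$ from the population spectrum. There is a selection of expected size at most $201\,\mathcal N(R^2/N)+1$ such that, with probability at least $1-\delta$,*
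$$\mathcal F(\widehat w(q))-\min\mathcal F=O\Big(\frac{R^2\log(e/\delta)}{\lambda N}\Big).$$

This size does not depend on $\lambda$. For fixed $R$, it is $O(N^{1/\alpha})$ and $O(\log^kN)$ in the two examples above.

### 2.2 Proof architecture

Section 3 proves Theorem 1 using two operations on the weights. Pruning reduces the support without increasing a potential. Insertion strictly decreases that potential whenever (1) fails. Section 4 transfers the result to linear prediction and constructs the matching examples. Section 5 turns the two operations into an algorithm and shows that the cost of the head is exact.

### 2.3 Excess losses and the training interface

Define
$$e_i(w)=f_i(w)-f_i(w^\star),\qquad E(q)=F_q(w^\star)-\min_wF_q(w)=\max_w\Big(-\sum_iq_ie_i(w)\Big).$$
The function $E$ is nonnegative and lower semicontinuous, and $E(p)=0$.

**Lemma 4 (A quadratic model of retraining).** *Let $q\in\Delta_N$ and $w=\widehat w(q)$. There are $g_i\in\partial\ell_i(w)$ such that, for every $v\in\Delta_N$,*
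$$E(v)\le-\sum_iv_ie_i(w)+\frac1{4\lambda}\Big\|\sum_i(v_i-q_i)g_i\Big\|^2,\tag{2}$$
*with equality at $v=q$. Moreover, $\widehat w$ is continuous on $\Delta_N$.*

*Proof.* Continuous convex functions have subgradients everywhere and obey the subdifferential sum rule. We can therefore choose $g_i\in\partial\ell_i(w)$ with $\sum_iq_ig_i+2\lambda w=0$. Put $a=\sum_i(v_i-q_i)g_i$. Since $v$ is a probability vector, every $z\in\mathcal H$ satisfies
$$F_v(w+z)\ge F_v(w)+\langle a,z\rangle+\lambda\|z\|^2\ge F_v(w)-\frac{\|a\|^2}{4\lambda}.$$
This proves (2). Taking $w+z=\widehat w(v)$ in the first inequality gives $\|\widehat w(v)-w\|\le\|a\|/\lambda$, which proves continuity at $q$. ∎

## 3 The potential behind the upper bound

Assume for now that every $G_i$ is positive. Set
$$\kappa=\frac{3\bar G}s,\qquad\theta=\frac{\bar G}{n+1},\qquad\tau=\frac{4\kappa}{3\lambda},\qquad A=\tau\log\Big(1+\frac\kappa\theta\Big).$$
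Then $\theta\le\kappa$. Also $1+3(n+1)/s\le7n/s$, so
$$2A\le c\,\bar G.\tag{3}$$

Define $\psi:[0,\infty)\to\mathbb R$ by $\psi(0)=0$ and
$$\psi'(u)=A+\tau\log\frac{\kappa+\theta}{\min\{u,\kappa\}+\theta}.$$
It is concave and continuously differentiable, with
$$A\le\psi'\le2A,\qquad\psi''(u)=-\frac\tau{u+\theta}\quad(0<u<\kappa).\tag{4}$$
The potential is
$$J(q)=E(q)+\Psi(q),\qquad\Psi(q)=\sum_i\psi(G_iq_i).$$
We have $J(q)\ge A\sum_iG_iq_i$ and $J(p)=\Psi(p)\le2A\bar G$. Hence
$$J(q)\le J(p)\quad\Longrightarrow\quad\sum_iG_iq_i\le2\bar G.\tag{5}$$

### 3.1 First mechanism: pruning along a concave direction

**Lemma 5 (Pruning).** *If $J(q)\le J(p)$, there is $q'\in\Delta_N$ with $|\operatorname{supp}q'|\le n$ and $J(q')\le J(q)$.*

*Proof.* Fix $w$ and the $g_i$ given by Lemma 4 at $q$. Let $M(v)$ be the right side of (2) plus $\Psi(v)$. Then $0\le J\le M$ on $\Delta_N$, and $M(q)=J(q)$. Starting at $v=q$, we decrease $M$ for as long as $k=|\operatorname{supp}v|\ge n+1$.

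*Counting the free directions.* Put $u_i=G_iv_i$. Since $J(v)\le M(v)\le J(p)$, (5) gives $\sum_iu_i\le2\bar G$. Let
$$I=\{i:0<u_i<\kappa\},\qquad b=k-|I| .$$
The $b$ remaining support indices have $u_i\ge\kappa$, so $b\le2s/3$. Consider
$$Z=\Big\{\delta\in\mathbb R^I:\ \sum_i\delta_i=0,\quad\sum_i\delta_ig_i\in W^\perp\Big\}.$$
These are at most $d+1$ linear constraints. Thus $\dim Z\ge k-b-d-1\ge s-b>0$. The choice of parameters gives
$$2\bar G+k\theta=\kappa s+(k-n-1)\theta\le\kappa(k-d-1),$$
and therefore
$$\sum_{i\in I}(u_i+\theta)\le2\bar G-b\kappa+k\theta\le\kappa\dim Z.\tag{6}$$

*Choosing a direction.* Give $\mathbb R^I$ the Euclidean norm
$$\|\delta\|_v^2=\sum_{i\in I}\frac{G_i^2\delta_i^2}{u_i+\theta}.$$
With respect to this norm, the positive semidefinite form $\delta\mapsto\|\sum_i\delta_iQg_i\|^2$ has trace
$$\sum_{i\in I}(u_i+\theta)\frac{\|Qg_i\|^2}{G_i^2}\le\kappa\dim Z,$$
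by (6). Its restriction to $Z$ has no larger trace, so that restriction has an eigenvalue at most $\kappa$. On $Z$ the projection $Q$ can be omitted. We obtain a nonzero $\delta\in Z$ with
$$\Big\|\sum_i\delta_ig_i\Big\|^2\le\kappa\|\delta\|_v^2.\tag{7}$$
Choose its sign so that the derivative of $M(v+t\delta)$ at $t=0$ is nonpositive.

*Taking the step.* Let $t_0$ be the largest $t$ for which
$$0\le u_i+tG_i\delta_i\le\min\{\kappa,\,2u_i+\theta\}\qquad(i\in I).$$
It is positive and finite, and the segment stays in $\Delta_N$. For $0<t<t_0$, (4) gives $\psi''(u_i+tG_i\delta_i)\le-\tau/(2(u_i+\theta))$. Together with (7), this yields
$$\frac{d^2}{dt^2}M(v+t\delta)\le\Big(\frac\kappa{2\lambda}-\frac\tau2\Big)\|\delta\|_v^2=-\frac\kappa{6\lambda}\|\delta\|_v^2 .$$
Replacing $v$ by $v+t_0\delta$ thus decreases $M$ by at least $\kappa\|t_0\delta\|_v^2/(12\lambda)$.

*Termination.* At each step, either an index leaves $I$, or $t_0G_i\delta_i=u_i+\theta$ for some $i$. An index that leaves $I$ is never changed again, so the first case occurs at most $|\operatorname{supp}q|$ times. In the second case $\|t_0\delta\|_v^2\ge\theta$, and $M$ decreases by at least $\kappa\theta/(12\lambda)$. Since $0\le M(v)\le2A\bar G$, the total number of steps is at most
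$$|\operatorname{supp}q|+32(n+1)\log(7n/s).\tag{8}$$
The final vector $q'$ has support at most $n$ and satisfies $J(q')\le M(q')\le J(q)$. ∎

### 3.2 Second mechanism: inserting a violated example

**Lemma 6 (Insertion).** *Let $q$, $w$ and the $g_j$ be as in Lemma 4. For $i\in[N]$ and $t\in[0,1]$, put $v=(1-t)q+t\mathbf 1_i$, where $\mathbf 1_i$ is the unit mass at $i$. Then*
$$J(v)\le J(q)-t\big(e_i(w)-2AG_i\big)+\frac{t^2}{4\lambda}\Big\|g_i-\sum_jq_jg_j\Big\|^2.$$

*Proof.* The first term on the right of (2) equals $(1-t)E(q)-te_i(w)$, which is at most $E(q)-te_i(w)$. Concavity and (4) give
$$\Psi(v)\le\Psi(q)+t\Big(G_i\psi'(G_iq_i)-\sum_jG_jq_j\psi'(G_jq_j)\Big)\le\Psi(q)+2tAG_i .$$
Adding these bounds and the quadratic term of (2) proves the claim. ∎

### 3.3 Closing the argument

*Proof of Theorem 1.* Suppose first that all $G_i>0$. The lower semicontinuous function $J$ attains its minimum on $\Delta_N$. By Lemma 5, some minimizer $q$ has support at most $n$. If $e_i(\widehat w(q))>2AG_i$ for some $i$, Lemma 6 with small $t>0$ contradicts minimality. Inequality (3) now gives (1).

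In general, apply this result to the bounds $G_i+\eta$ and let $\eta\downarrow0$. Selections of $n$ examples form a compact set, and $\widehat w$ and the $f_i$ are continuous. Any limit point therefore satisfies (1). Averaging (1) with weights $p$ gives the bound on $F$. ∎

## 4 Transfer to linear prediction and the matching examples

Fix a finite-dimensional subspace $U\subseteq\mathcal X$, and put
$$t_i=\operatorname{dist}(x_i,U),\qquad T=\sum_ip_it_i^2,\qquad d=m\dim U,\qquad D=d+\frac T{\varepsilon\lambda}.$$
Use the head $W=U^m$ and the surplus $s=\lfloor200D\rfloor+1$. Then $n/s\le1.005$, so $\log(7n/s)<2$. Consequently
$$n\le201D+1,\qquad cT\le0.08\,\varepsilon.\tag{9}$$
We show that this budget suffices for both kinds of loss. Taking $U$ to be spanned by the eigenvectors of $\Sigma$ with eigenvalue above $m\varepsilon\lambda$ gives $D\le\mathcal N_m(\varepsilon\lambda)$, and hence the upper bound in Theorem 2.

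### 4.1 Lipschitz losses

Every subgradient of $\ell_i$ has the form $(a_1x_i,\dots,a_mx_i)$ with $\|a\|\le1$. We may take $G_i=t_i$, and then $\bar G^2\le T$. Theorem 1 and (9) give excess at most $\varepsilon$.

*Proof of Corollary 3.* Let $p$ be uniform. We use Theorem 1 of Sridharan et al. (2008). In this setting it states that, with probability at least $1-\delta$, every $w$ satisfies
$$\mathcal F(w)-\min\mathcal F\le2\big(F(w)-F^\star\big)+O\Big(\frac{R^2\log(e/\delta)}{\lambda N}\Big).$$
Take $\varepsilon=R^2/(\lambda N)$, and let $U$ be spanned by the population eigenvectors with eigenvalue above $R^2/N$. Then $\mathbb ED=\mathcal N(R^2/N)$, and the selection above has the required size and risk. ∎

### 4.2 The squared loss

The squared loss has unbounded gradients. We truncate them, and then use the individual bounds (1) to show that the truncation has no effect on the output.

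Fix $\eta>0$. By (9), $\zeta=4cT\le0.32\varepsilon<1$. Define
$$B=F^\star+\eta,\qquad b_i=\sqrt{f_i(w^\star)+\eta},\qquad\gamma=\frac{4c\sqrt{BT}}{1-\zeta},\qquad\rho_i=b_i+\gamma t_i>0 .$$
Replace $\|r\|^2$ in the $i$th loss by the Huber function
$$H_i(r)=\begin{cases}\|r\|^2,&\|r\|\le\rho_i,\\2\rho_i\|r\|-\rho_i^2,&\|r\|>\rho_i.\end{cases}$$
It is convex, differentiable and $2\rho_i$-Lipschitz. On the closed ball of radius $\rho_i$, its value and gradient agree with those of $\|r\|^2$. The residual of $w^\star$ lies in this ball for every $i$, so $w^\star$ also minimizes the modified full objective.

Apply Theorem 1 to the modified losses, with $G_i=2\rho_it_i$. By Cauchy–Schwarz,
$$\bar G\le2\sqrt{BT}+2\gamma T=\frac{2\sqrt{BT}}{1-\zeta},\qquad\text{so}\qquad2c\bar G\le\gamma .$$
Let $q$ be the resulting selection and $w$ its output under the modified losses. Dropping the nonnegative regularizer from the left side of (1) gives
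$$H_i(w(x_i)-y_i)\le b_i^2+\gamma t_i\rho_i\le\rho_i^2\qquad\text{for every }i.$$
Every residual of $w$ therefore lies in the quadratic region. It follows that $w$ is stationary for the original weighted ridge objective, so it is the original learner's output $\widehat w(q)$. Its losses are also unchanged by the modification. Hence
$$F(\widehat w(q))-F^\star\le c\bar G^2\le\frac\zeta{(1-\zeta)^2}\,B\le\varepsilon(F^\star+\eta).$$
Let $\eta\downarrow0$ and use compactness as in Section 3.3. This completes the upper bound.

### 4.3 Matching examples

Assume the hypotheses of the lower bound and put $h=500\varepsilon\lambda$. Then $h\le\sigma_1$ and $h/\lambda\le1/2$. Let $a_1,a_2,\dots$ be orthonormal vectors in $\mathcal X$.

**A shared direction with private directions.** Take $m=1$ and an index $r\ge2$ with $\sigma_r>0$. For $2\le j\le r$, define
$$z_j=\min\{\sigma_j,h\},\qquad z=\sum_{j=2}^rz_j,\qquad p_j=\frac{z_j}z,\qquad x_j=\sqrt{h/2}\,a_1+\sqrt{z/2}\,a_j .$$
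The nonzero eigenvalues of $\Sigma$ are those of the weighted Gram matrix
$$\tfrac h2\sqrt p\,\sqrt p^{\,\top}+\tfrac12\operatorname{diag}(z_2,\dots,z_r).$$
Its largest eigenvalue is at most $h$. By rank-one interlacing, its $j$th eigenvalue is at most $z_j/2$ for $j\ge2$. The dataset therefore has envelope $\sigma$.

Give every example the label $1$. Its loss is $\phi(\langle w,x_j\rangle)$, where $\phi(u)$ is $(1-u)^2$, $(1-u)_+$, $\log(1+e^{-u})$ or $|1-u|$. In each case $F^\star\le\phi(0)\le1$. On $[0,1/2]$, the derivative is continuous and $1/3\le-\phi'\le2$.

A vector $\sum_j\beta_jx_j$ minimizes $F$ if
$$\beta_j=-\frac{p_j\phi'(u_j)}{2\lambda},\qquad u_j=\frac h2\sum_k\beta_k+\frac z2\beta_j .$$
For $u\in[0,1/2]^{r-1}$, the first formula gives $p_j/(6\lambda)\le\beta_j\le p_j/\lambda$. The second then returns values in $[0,h/\lambda]\subseteq[0,1/2]$. Brouwer's theorem supplies a solution, so
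$$w^\star=\sum_j\beta_j^\star x_j,\qquad\beta_j^\star\ge\frac{p_j}{6\lambda}.$$

Now let $w=\sum_{j\in S}\beta_jx_j$ have arbitrary real coefficients, with $1\le|S|\le z/(2h)$. Since $p_j\le h/z$, the omitted examples have total weight at least $1/2$. Put
$$\omega=\sum_{j\notin S}\beta_j^\star\ge\frac1{12\lambda},\qquad v=\sum_{j\in S}(\beta_j-\beta_j^\star).$$
The shared coordinate and the selected private coordinates give
$$\|w-w^\star\|^2\ge\frac h2(v-\omega)^2+\frac z{2|S|}v^2\ge\frac h2(v-\omega)^2+hv^2\ge\frac{h\omega^2}3 .$$
By strong convexity,
$$F(w)-F^\star\ge\lambda\|w-w^\star\|^2\ge\frac h{432\lambda}>\varepsilon\ge\varepsilon F^\star .$$
So $w$ is not $\varepsilon$-accurate. Letting $r$ increase proves
$$n^\star\ge\frac12\sum_{j\ge2}\min\{1,\sigma_j/h\},\tag{10}$$
which also holds trivially if $\sigma_2=0$. Budgets are at least one, so $\mathcal N(h)\le3n^\star$. Hence $\mathcal N(\varepsilon\lambda)\le500\,\mathcal N(h)\le1500\,n^\star$. This proves the scalar lower bound, including the assertion about spans.

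**Several outputs.** For the squared loss, (10) remains valid for every $m$: set the other label coordinates to zero. We need one more example. For each $j$ with $\sigma_j\ge h$, put
$$m_j=\min\{m,\lfloor\sigma_j/h\rfloor\},\qquad K=\sum_jm_j .$$
Use $K$ equally weighted examples indexed by $(j,k)$, with $k\le m_j$. Example $(j,k)$ has feature $\sqrt{hK}\,a_j$, and its label is the $k$th standard basis vector of $\mathbb R^m$. The eigenvalues of $\Sigma$ are $m_jh\le\sigma_j$.

Every weighted objective separates in the variables $u_{jk}=\sqrt{hK}\langle w_k,a_j\rangle$. For $k\le m_j$, the full objective contains the term
$$\frac1K\Big[(m_j+\lambda/h)\,u_{jk}^2-2u_{jk}+1\Big].$$
If example $(j,k)$ is omitted, the training objective has no linear term in $u_{jk}$, so the learner returns $u_{jk}=0$. This contributes excess
$$\frac1{K(m_j+\lambda/h)}\ge\frac{300\varepsilon}K .$$
Since $F^\star\le1$, accuracy requires $n^\star\ge K/2$. Combining this with (10),
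$$\mathcal N_m(h)\le2K+\sum_{j:\sigma_j<h}\frac{\sigma_j}h\le6n^\star .$$
Thus $\mathcal N_m(\varepsilon\lambda)\le3000\,n^\star$, which completes the proof of Theorem 2. ∎

## 5 Construction and the head boundary

Computing a selection does not require a global minimizer of $J$. We work in exact arithmetic and assume that a call to the learner returns the minimizer together with the subgradients of Lemma 4.

**Proposition 7 (Construction).** *In Theorem 1, suppose also that every $G_i$ is positive and every $\ell_i$ is $R$-Lipschitz. Let $0<\eta\le2R^2/\lambda$. A selection of $n$ examples satisfying (1) up to an additive $\eta$ can be found with at most*
$$2+\frac{8R^2c\,\bar G^2}{\lambda\eta^2}$$
*calls to the learner. Every call after the first uses at most $n+1$ examples.*

*Proof.* Train at $p$, prune by Lemma 5, and retrain. While some $i$ has $e_i(\widehat w(q))>c\bar GG_i+\eta$, apply Lemma 6 with $t=\lambda\eta/(2R^2)$. Then retrain, prune, and retrain again.

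By (3), each such round decreases $J$ by at least
$$t\eta-\frac{t^2R^2}\lambda=\frac{\lambda\eta^2}{4R^2}.$$
Since $J\ge0$ and $J(p)\le c\bar G^2$, the stated count follows. Each pruning takes at most the number of steps in (8), and each step needs one eigenvector computation on the current support. ∎

**Proposition 8 (The head cost is exact).** *Among instances of Theorem 1 with all $G_i\le1$, the supremum of the least excess at budget $d+s$ is at least $1/(4\lambda s)$. At budget $d\ge1$ it is infinite.*

*Proof.* Work in $\mathbb R^{d+k}$, with the first $d$ coordinates as the head. For $i\le d$, take $\ell_i(w)=-Lw_i$ and $p_i=\eta/d$. For $i>d$, take $\ell_i(w)=-w_i$ and $p_i=(1-\eta)/k$. Here $0<\eta<1$, except that $\eta=0$ if $d=0$. Direct minimization gives
$$F(\widehat w(q))-F^\star=\frac1{4\lambda}\Big[L^2\sum_{i\le d}(q_i-p_i)^2+\sum_{i>d}(q_i-p_i)^2\Big].$$
As $L\to\infty$, bounded excess forces $q_i\to p_i$ for every $i\le d$. This is impossible at budget $d$, since those weights sum to $\eta<1$.

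At budget $d+s$, it leaves mass tending to $1-\eta$ on at most $s$ other examples. The second sum is then at least $(1-\eta)^2/s-2/k-o(1)$. Let $k\to\infty$ and $\eta\to0$. ∎

## 6 Conclusion

For regularized linear prediction, the selection budget is the effective dimension at scale $\varepsilon\lambda$, up to absolute constants. Positive weights on original examples attain it. The underlying head–tail law connects exact recovery in finite dimension with dimension-free approximation, for arbitrary convex losses.

We have not determined the best constants in Theorem 2, or whether a logarithmic factor is needed in Theorem 1 when $s\ll d$. The argument uses $\lambda>0$, and does not settle the simplex-block formula for unregularized least squares studied by Zhang and by Liu and Wang.

### Reproducibility statement

All proofs appear above and involve no numerical computation. They have not been machine-checked. Beyond standard convex analysis, linear algebra and Brouwer's theorem, the only external input is the generalization bound used for Corollary 3.
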